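\documentclass{article}
\usepackage{amsmath,amssymb,amsthm,enumerate,hyperref}
\usepackage[top=2.5cm,bottom=2.5cm,left=3cm,right=3cm]{geometry}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{assumption}{Assumption}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{remark}{Remark}
\newcommand{\E}{\mathbb E}
\newcommand{\Prob}{\mathbb P}
\newcommand{\U}{\mathcal U}
\newcommand{\dd}{\,\mathrm d}
\DeclareMathOperator{\Tr}{Tr}
\numberwithin{equation}{section}

\title{A Weyl Law for the Limiting Kernels of\\ Encoder--Decoder Operator Learning}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
When the resolution of an encoder--decoder model is refined, its kernel converges to a limiting kernel on a function space. The eigenvalues of this kernel govern the statistical cost of learning. We determine them when the input has independent Karhunen--Lo\`eve coefficients with variances of order $j^{-\beta}$. For every radial kernel of finite smoothness $\nu$, including the Mat\'ern family, we prove the Weyl law
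\[
\lambda_n\sim\frac{\Gamma}{n(\log n)^{1+\beta\nu}} .
\]
The constant is explicit, and a von Neumann entropy takes the place of the classical phase-space volume. The law is unchanged by an $L^p$ change of density, and we compute its dependence on the resolution $d$ at the critical scale $d\asymp\log n$. The same law, with $\nu=1/2$, holds for the ReLU neural tangent kernel (NTK) of any depth. These kernels therefore violate every nontrivial polynomial capacity condition. For Gaussian inputs we also find the spectral decay exponent of an arbitrary radial kernel and of the limiting $\tanh$ NTK. The latter has a phase transition at $\beta=2$, the regularity of Brownian motion. As applications, we obtain minimax risks over source classes and Gaussian process learning curves, with exact constants.
\end{abstract}

\section{Introduction}

Encoder--decoder methods learn an operator by representing the input function with $d$ numbers and fitting a kernel model or a neural network to this representation \cite{bhattacharya,batlle}. Shi, Yang and Zhou \cite{syz} showed that, as $d\to\infty$, kernel models and wide networks of this type are governed by a limiting kernel on the input space. They proved error bounds under a source condition formulated through its integral operator $L_\infty$. The size of the source class, and hence the best possible learning rate, depends on the eigenvalues of $L_\infty$. In kernel and operator learning these are commonly controlled by a hypothesis such as the capacity condition $\Tr(L_\infty^q)<\infty$ with $q<1$ \cite{cdv,nguyen}.

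In finite dimensions no hypothesis is needed, because there is a Weyl law. A kernel with a singularity $\|x-x'\|^{2\nu}$ on the diagonal of $\mathbb R^d\times\mathbb R^d$ has eigenvalues $\lambda_n\sim Cn^{-1-2\nu/d}$, where $C$ is computed from a volume in phase space \cite{widom,bs}. This decay, with $\nu=1/2$, also describes ReLU NTKs and underlies their scaling laws \cite{bietti,chenxu,velikanov,li}. Neither the formula nor its proof has a meaning for $d=\infty$.

The infinite-dimensional results known to us concern kernels with an explicit algebraic structure. Under a Gaussian measure with covariance $C$, the Gaussian kernel is a tensor product, and $\Tr(L_\infty^q)<\infty$ holds exactly when $\Tr(C^q)<\infty$ \cite[Appendix D]{syz}. Polynomial kernels on high-dimensional power-law data likewise inherit the decay of the covariance \cite{wortsman}. To our knowledge, no eigenvalue asymptotics have been published for the Mat\'ern kernels used in kernel operator learning \cite{batlle}, or for a ReLU or $\tanh$ NTK on a function space. We show that the Gaussian example is not representative of these kernels. There are three contributions.

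We prove a Weyl law for radial kernels of finite smoothness on a Hilbert space (Theorem~\ref{weyl}). It gives the asymptotics of each eigenvalue with the exact constant, for non-Gaussian inputs, and jointly in the index and the resolution. For example, the Laplace kernel $\exp(-\|u-u'\|_{L^2(0,1)})$ under Wiener measure satisfies
\begin{equation}\label{wiener}
\lambda_n\sim\frac{\sqrt{\pi/2}}{n(\log n)^2}.
\end{equation}
Corollary~\ref{learning} converts this law into exact learning rates.

We prove the same law for the ReLU NTK of arbitrary depth on unnormalized inputs (Theorem~\ref{relu}). This kernel is neither radial nor a dot product kernel. The depth enters only through a multiplicative constant.

We determine, for Gaussian inputs, the critical exponent in the capacity condition for every radial kernel (Theorem~\ref{radial}) and for the limiting NTK of \cite{syz} with $\tanh$ activation (Theorem~\ref{tanh}). For the latter, the eigenvalue decay exponent is $1$ if $\beta<2$ and $\beta$ if $\beta>2$. At $\beta=2$ it varies continuously with the amplitude of the input.

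The proof writes the kernel as a mixture of Gaussian kernels. The logarithm of an eigenvalue of each component is a sum of independent random variables. This observation is familiar from quantum coding \cite{schumacher} and from the approximation of tensor product random fields \cite{lifshits}. The difficulty is that the components do not commute, while $\lambda_n$ is decided by a fraction of order $1/\log n$ of the spectral tail. We first show that mixing moves the logarithmic spectrum by only $O(\log\log n)$. We then remove this uncertainty by splitting off a tensor factor that is nearly common to all relevant components.

Section~\ref{prelim} fixes the setting. Sections~\ref{secradial} and~\ref{secntk} state the results for radial kernels and for NTKs. Their proofs are given in Section~\ref{proofs} and Appendix~\ref{appntk}, respectively.

\section{Mathematical Preliminaries}\label{prelim}

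Let $\U$ be a real separable Hilbert space with orthonormal basis $\{e_j\}_{j\ge1}$. Write $u_j=\langle u,e_j\rangle$ and $u_I=(u_j)_{j\in I}$. The eigenvalues of a positive compact operator $A$ are denoted by $\lambda_1(A)\ge\lambda_2(A)\ge\cdots$. For kernels and operators, $A\preceq B$ means that $B-A$ is positive semi-definite. The notation $a\sim b$ means $a/b\to1$.

\paragraph{Input distributions and encoders.}

\begin{assumption}\label{input}
Let $\xi_1,\xi_2,\ldots$ be independent copies of a centered random variable $\xi$ with unit variance and finite moments of all orders. Let $\mu_j>0$ satisfy $\mu_j\sim\mu j^{-\beta}$, where $\mu>0$ and $\beta>1$, and let $\rho_0$ be the law of $\sum_j\sqrt{\mu_j}\,\xi_je_j$. The input distribution $\rho_u$ has a density $\mathrm d\rho_u/\mathrm d\rho_0\in L^{p_0}(\rho_0)$ for some $p_0>1$.
\end{assumption}

This includes Gaussian, uniform and Rademacher expansions. By Girsanov's theorem, it also includes Brownian motion with a bounded drift. We say that the inputs are \emph{Gaussian} if $\xi\sim\mathcal N(0,1)$ and $\rho_u=\rho_0$.

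The encoder of resolution $d\in\mathbb N\cup\{\infty\}$ is $\mathcal E^du=(u_j)_{j\le d}$. For a kernel $k$, let $L_d$ be the integral operator on $L^2(\rho_u)$ with kernel $k(\mathcal E^du,\mathcal E^du')$. The operators that govern function-valued outputs in \cite{syz} are tensor products of $L_d$ with orthogonal projections, so it suffices to study $L_d$.

\begin{assumption}\label{resolution}
The resolutions $d_n\in\mathbb N\cup\{\infty\}$ satisfy $d_n/\log n\to\tau\in(0,\infty]$. If $\tau<\infty$, then $\xi$ has no atoms.
\end{assumption}

The choice $d_n=\infty$ gives the limiting kernel itself.

\paragraph{Radial kernels.}
By Schoenberg's theorem, the continuous radial kernels that are positive definite in all dimensions are those of the form
\begin{equation}\label{schoenberg}
k(x,x')=\int_{[0,\infty)} e^{-s\|x-x'\|^2}\dd\Pi(s),
\end{equation}
where $\Pi$ is a finite positive measure.

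\begin{assumption}\label{smoothness}
For large $s$, the measure $\Pi$ has a density $\Pi'(s)\sim C_ks^{-1-\nu}$, where $C_k,\nu>0$.
\end{assumption}

The Mat\'ern kernel $2^{1-\nu}\Gamma(\nu)^{-1}\|x-x'\|^\nu K_\nu(\|x-x'\|)$ has $\Pi'(s)=C_ks^{-1-\nu}e^{-1/(4s)}$ with $C_k=4^{-\nu}/\Gamma(\nu)$. The case $\nu=1/2$ is the Laplace kernel.

\paragraph{The entropy of one coordinate.}
For $a>0$, let $T_a$ be the integral operator with kernel $e^{-a(x-x')^2}$ under the law of $\xi$. It has trace one. Its von Neumann entropy is
\[
h(a):=-\Tr(T_a\log T_a);
\]
see \cite{bach} for kernel entropies in general. Define
\begin{equation}\label{constant}
H_\tau(\theta):=\int_0^\tau h(\theta\mu v^{-\beta})\dd v,\qquad
\theta_\tau:=H_\tau^{-1}(1),\qquad
\Gamma_\tau:=\frac{C_k}{\theta_\tau^{1+\nu}H_\tau'(\theta_\tau)} .
\end{equation}
Subsection~\ref{single} shows that these quantities are well defined. A change of variables gives
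\[
\Gamma_\infty=\beta C_k\,(\mu c_\beta^\beta)^\nu,\qquad c_\beta:=\int_0^\infty h(v^{-\beta})\dd v .
\]
For Gaussian $\xi$, the eigenvalues of $T_a$ are $(1-B)B^m$, $m\ge0$, where $B=B(a)\in(0,1)$ solves $B/(1-B)^2=2a$ \cite[Section 4.3.1]{rw}. Then $\mathrm dh/\mathrm dB=(1-B)^{-2}\log(1/B)$, and integration by parts yields
\[
c_\beta=2^{1/\beta}\int_0^1B^{-1/\beta}(1-B)^{2/\beta-2}\log\frac1B\dd B,\qquad c_2=\frac{\pi^2}{\sqrt2}.
\]

\section{Spectral Analysis of Limiting Radial Kernels}\label{secradial}

\subsection{Kernels of Finite Smoothness}

\begin{theorem}[Weyl law]\label{weyl}
Under Assumptions~\ref{input}--\ref{smoothness},
\[
\lambda_n(L_{d_n})\sim\frac{\Gamma_\tau}{n(\log n)^{1+\beta\nu}},\qquad n\to\infty .
\]
In particular, $\Tr(L_\infty^q)=\infty$ for every $q\in(0,1)$.
\end{theorem}

\paragraph{Discussion of Theorem~\ref{weyl}.}
Brownian motion has $\beta=2$ and $\mu=\pi^{-2}$, which gives \eqref{wiener}.

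\medskip\noindent\emph{Entropy in place of volume.}
The Gaussian kernel of scale $s$ has entropy $S(s)=\sum_{j\le d}h(s\mu_j)$. The theorem says that
\[
n\lambda_n\sim\frac{\Pi'(s)}{S'(s)}\qquad\text{at the scale $s$ defined by }S(s)=\log n .
\]
The smoothness of the kernel and of the inputs affects only the power of the logarithm. The constant depends on the law of $\xi$, but not on the density $\mathrm d\rho_u/\mathrm d\rho_0$. In finite dimensions the density always enters the constant.

\medskip\noindent\emph{Resolution.}
The bound $|\lambda_n(L_d)-\lambda_n(L_\infty)|\le\|L_d-L_\infty\|$, combined with the discrepancy estimates of \cite{syz}, is informative only when $d$ is a power of $n$. Theorem~\ref{weyl} shows that $\lambda_n(L_d)\sim\lambda_n(L_\infty)$ as soon as $d/\log n\to\infty$. The scale $\log n$ is sharp. For Gaussian inputs, $h(a)=\frac12\log(2a)+1+o(1)$ as $a\to\infty$, so $\log\Gamma_\tau\sim-2\nu/\tau$ as $\tau\to0$. This recovers the classical factor $n^{-2\nu/d}$.

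\subsection{General Radial Kernels}

Under Gaussian inputs, the Gaussian kernel satisfies the capacity condition for all $q>1/\beta$, whereas a Mat\'ern kernel satisfies it for no $q<1$. To locate the boundary between these behaviors, put
\[
q_*:=\inf\{q>0:\Tr(L_\infty^q)<\infty\},\qquad\text{so that}\qquad
\frac1{q_*}=\liminf_{n\to\infty}\frac{\log(1/\lambda_n(L_\infty))}{\log n}.
\]
For $1/\beta<q\le1$, define
\[
\Lambda(q):=\int_0^\infty\log\frac{(1-B(\mu v^{-\beta}))^q}{1-B(\mu v^{-\beta})^q}\dd v .
\]
This function decreases continuously from $\infty$ to $0$. For $0<\varkappa<\infty$, let $q(\varkappa)$ be the unique solution of $\Lambda(q)=\varkappa q$, and set $q(0)=1$ and $q(\infty)=1/\beta$.

\begin{theorem}\label{radial}
Suppose that the inputs are Gaussian. Every nonconstant kernel of the form \eqref{schoenberg} satisfies
\[
q_*=q(\varkappa),\qquad\text{where}\quad\varkappa:=\liminf_{s\to\infty}s^{-1/\beta}\log\frac1{\Pi([s,\infty))}\in[0,\infty].
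\]
\end{theorem}

Thus even an infinitely differentiable kernel may have $q_*=1$, and every value in $[1/\beta,1]$ occurs.

\subsection{Consequences for the Prediction Error}

Consider $N$ independent observations $v=\mathcal G(u)+\epsilon$, where $u\sim\rho_u$, the target $\mathcal G$ is real-valued, and $\epsilon\sim\mathcal N(0,\sigma^2)$ is independent noise. Estimators may use $\rho_u$.

\begin{corollary}\label{learning}
Under Assumptions~\ref{input} and~\ref{smoothness}, the following statements hold.
\begin{enumerate}[(1)]
\item As $\lambda\to0$, the effective dimension satisfies
\[
\Tr\bigl(L_\infty(L_\infty+\lambda)^{-1}\bigr)\sim\frac{\Gamma_\infty}{\beta\nu\,\lambda\,(\log(1/\lambda))^{\beta\nu}}.
\]
\item Let $\mathcal G$ be a centered Gaussian process with covariance $k$, and fix $\sigma\ge0$. The expected squared $L^2(\rho_u)$ error of the posterior mean is asymptotic to $\Gamma_\infty/(\beta\nu(\log N)^{\beta\nu})$.
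\item Let $r>1/2$, $\sigma>0$ and $\mathcal O=\{L_\infty^rg:\|g\|_{\rho_u}\le1\}$. Then
\[
\inf_{\widehat{\mathcal G}}\sup_{\mathcal G\in\mathcal O}\E\|\widehat{\mathcal G}-\mathcal G\|_{\rho_u}^2
\sim(2r+1)^{\frac1{2r+1}}
\left[\frac{r\sigma^2\Gamma_\infty}{(r+1)N}\Bigl(\frac{2r+1}{\log N}\Bigr)^{1+\beta\nu}\right]^{\frac{2r}{2r+1}} .
\]
\end{enumerate}
\end{corollary}

The class $\mathcal O$ is the scalar-output source class of \cite{syz}. For these kernels, the capacity-independent exponent $2r/(2r+1)$ is therefore the true one, however large $\beta$ and $\nu$ are.

\section{Spectral Analysis of Limiting NTKs}\label{secntk}

\subsection{ReLU Networks}

Fix $\gamma>0$, and apply a fully connected ReLU network with $\ell$ hidden layers and Gaussian weights to the augmented input $\tilde x=(\gamma,x)$. The extra coordinate supplies the biases of the first layer. In the normalization of \cite{chenxu}, the NTK is
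\begin{equation}\label{reluntk}
k(x,x')=\|\tilde x\|\,\|\tilde x'\|\,\Theta_\ell\Bigl(\frac{\langle\tilde x,\tilde x'\rangle}{\|\tilde x\|\|\tilde x'\|}\Bigr),
\qquad
\Theta_\ell=\kappa_1^{\circ\ell}+\Theta_{\ell-1}\cdot\bigl(\kappa_0\circ\kappa_1^{\circ(\ell-1)}\bigr).
\end{equation}
Here $\Theta_0(y)=y$, $\kappa_0(y)=1-\pi^{-1}\arccos y$ and $\kappa_1(y)=y\kappa_0(y)+\pi^{-1}\sqrt{1-y^2}$.

\begin{theorem}\label{relu}
Suppose that Assumptions~\ref{input} and~\ref{resolution} hold with $\rho_u=\rho_0$. For the kernel \eqref{reluntk} with any $\ell\ge1$,
\[
\lambda_n(L_{d_n})\sim\frac{\ell(\ell+1)}{2\pi}\;\E\sqrt{\gamma^2+\|u\|^2}\;\frac{\Gamma_\tau}{n(\log n)^{1+\beta/2}},
\]
where $\Gamma_\tau$ is the constant of the Laplace kernel, that is, \eqref{constant} with $\nu=1/2$ and $C_k=1/(2\sqrt\pi)$.
\end{theorem}

\subsection{Smooth Networks}

The limiting NTK of \cite{syz} belongs to a two-layer network with a smooth activation and zero initial biases. For the $\tanh$ activation and the present encoders, it is
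\begin{equation}\label{tanhntk}
k(u,u')=\E_g[\tanh(g\cdot u)\tanh(g\cdot u')]+(\gamma^2+\langle u,u'\rangle)\,\E_g[\tanh'(g\cdot u)\tanh'(g\cdot u')],
\end{equation}
where $g\cdot u=\sum_jg_ju_j$ and the $g_j$ are independent standard Gaussians.

\begin{theorem}\label{tanh}
Suppose that the inputs are Gaussian. The decay exponent $\alpha=1/q_*$ of the kernel \eqref{tanhntk} equals $1$ if $\beta<2$ and equals $\beta$ if $\beta>2$. If $\beta=2$, it is the unique solution in $(1,2)$ of
\[
\tan(\pi\alpha/2)=-\sqrt\mu\,\alpha .
\]
\end{theorem}

For standard Brownian motion, $\alpha\approx1.686$. Rescaling the input moves this exponent through the whole interval $(1,2)$.

\begin{remark}[Scope]
Theorems~\ref{weyl} and~\ref{relu} contain no remainder estimate. Their large parameter is $\log n$, so the asymptotic regime may set in late. Theorems~\ref{radial} and~\ref{tanh} identify an exponent, but not a leading constant.
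\end{remark}

\section{Proofs for Section~\ref{secradial}}\label{proofs}

\subsection{Counting Functions}

For a positive trace-class operator $A$ and $y\in\mathbb R$, set
\[
f_A(y):=e^{-y}\,\#\{i:\lambda_i(A)>e^{-y}\},\qquad
F_A(y):=\Tr\min\{A,e^{-y}\}=\int_y^\infty f_A .
\]
We have $f_A\le\Tr A$. Since $e^yf_A(y)$ is nondecreasing,
\begin{equation}\label{fF}
f_A(y)\le2\bigl(F_A(y)-F_A(y+1)\bigr).
\end{equation}
For a Hilbert-space-valued map $\Phi$ that is square integrable under $\rho_0$, let $[\Phi]$ be the operator on $L^2(\rho_0)$ with kernel $\langle\Phi(u),\Phi(u')\rangle$. Then $\Tr[\Phi]=\|\Phi\|_{L^2}^2$, and the trace norm of $[\Phi]-[\Psi]$ is at most $\|\Phi-\Psi\|_{L^2}(\|\Phi\|_{L^2}+\|\Psi\|_{L^2})$. The following facts are standard.

\begin{lemma}\label{count}
\begin{enumerate}[(1)]
\item The map $A\mapsto F_A(y)$ is monotone, concave, subadditive and $1$-Lipschitz in trace norm. Moreover, $F_{cA}(y)=cF_A(y+\log c)$ for $c>0$.
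\item Suppose that $A=A_1+\dots+A_m$, or that $A=[\Phi]$ and $A_i=[\mathbf 1_{U_i}\Phi]$ for a partition $U_1,\dots,U_m$ of $\U$. Then
\[
\sum_iF_{A_i}(y+\log m)\le F_A(y)\le\sum_iF_{A_i}(y).
\]
\item If $|w|\le|w'|$, then $\lambda_i([w\Phi])\le\lambda_i([w'\Phi])$ for all $i$.
\item For $0<\delta<1$,
\[
f_{[\Phi+\Psi]}(y)\le(1-\delta)^{-2}f_{[\Phi]}(y-2\log(1-\delta))+\delta^{-2}f_{[\Psi]}(y-2\log\delta).
\]
\end{enumerate}
\end{lemma}

\begin{proof}
We have $F_A(y)=\min_P\{e^{-y}\operatorname{rank}P+\Tr A(1-P)\}$, where $P$ ranges over finite-rank orthogonal projections. This gives (1); for subadditivity, project onto the sum of the two ranges. The left inequality in (2) is concavity applied to $A/m$. The operator $[\Phi]$ has the same nonzero eigenvalues as $\E[\Phi\otimes\Phi]$. This reduces the second case of (2) to the first and proves (3). Statement (4) is Ky Fan's inequality for the singular values of a sum.
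\end{proof}

Since $[\Phi]+[\Psi]=[\Phi\oplus\Psi]$, statement (4) also applies to sums of positive operators.

\paragraph{Asymptotic conventions.}
Until the end of Subsection~\ref{weights}, the parameter $t$ tends to infinity along a sequence, and all objects may depend on $t$. We write $O(t^{-\infty})$ for a quantity that is $O(t^{-m})$ for every $m$. Put
\[
D_t:=\Gamma_\tau t^{-1-\beta\nu},\qquad K:=\beta\nu+2,\qquad\varepsilon:=\min\{1,\beta-1\}/20 .
\]
A sequence $y$ is \emph{central} if $y=t+O(\sqrt t)$. An asymptotic statement that holds for all central sequences holds uniformly on each range $|y-t|\le C\sqrt t$. We say that $A$
\begin{itemize}
\item has \emph{density} $c$ if $f_A(y)=(c+o(1))D_t$ for all central $y$;
\item is \emph{negligible} if it has density $0$, as is the case when $\Tr A=o(D_t)$;
\item has \emph{mean density} $c$ if $F_A(y)-F_A(y')=(c+o(1))D_tt^\varepsilon$ whenever $y$ is central and $y'-y\sim t^\varepsilon$.
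\end{itemize}
Density $c$ implies mean density $c$. By Lemma~\ref{count}(4), if $[\Psi]$ is negligible, then $[\Phi]$ has density $c$ exactly when $[\Phi+\Psi]$ does. We write $F\approx\widetilde F$ if there is a constant $C$ such that
\[
F(y+C\log t)-Ct^{-K}\le\widetilde F(y)\le F(y-C\log t)+Ct^{-K}\qquad\text{for all }y\in\mathbb R .
\]
This equivalence relation preserves mean densities.

Let $d/t\to\tau$. We work with index sets $I=\{j:j\le d\}\setminus I_0$, where $\#I_0=o(t)$ and $I_0\subset[ct,\infty)$ for some fixed $c>0$. Let
\[
G_s(u,u'):=e^{-s\|u_I-u_I'\|^2}.
\]
For a weight $w$ and an interval $\Omega$, let $G_s[w]$ be the operator on $L^2(\rho_0)$ with kernel $w(u)G_s(u,u')w(u')$, and let
\[
L_\Omega[w]:=\int_\Omega G_s[w]\dd\Pi(s),\qquad L[w]:=L_{[0,\infty)}[w].
\]
We abbreviate $G_s[1]$ to $G_s$. \emph{All weights are assumed to be bounded in $L^p(\rho_0)$, uniformly in $t$, for some $p>2$.} We shall prove the following weighted form of the Weyl law.

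\begin{proposition}\label{main}
If $w_t\to w$ in $L^2(\rho_0)$, then $L[w_t]$ has density $\|w\|_{L^2}^2$.
\end{proposition}

\begin{proof}[Proof of Theorem~\ref{weyl}]
Take $t=\log n$, $I_0=\emptyset$ and $w=(\mathrm d\rho_u/\mathrm d\rho_0)^{1/2}$. Then $L[w]$ and $L_{d_n}$ have the same nonzero eigenvalues, and $\|w\|_{L^2}=1$. For fixed $\delta\in(0,1)$, the sequences $y$ defined by $e^{-y}=(1\pm\delta)D_t/n$ are central. By Proposition~\ref{main}, the number of eigenvalues above $(1\pm\delta)D_t/n$ is $(1+o(1))n/(1\pm\delta)$. Hence $\lambda_n\sim D_t/n$.
\end{proof}

We record two properties of Gaussian kernels. First, $e^{-\|x-x'\|^2}$ has a feature map $\phi$ with
\begin{equation}\label{feature}
\phi(x_1,x_2)=\phi(x_1)\otimes\phi(x_2),\qquad\|\phi(x)-\phi(x')\|^2\le2\min\{1,\|x-x'\|^2\}.
\end{equation}
Second, let $\mathcal P_b$ be the map that multiplies the kernel of an operator by $G_b$. Then
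\begin{equation}\label{channel}
\mathcal P_bA=\E_g[U_gAU_g^*],
\end{equation}
where $U_g$ is the unitary operator of multiplication by $\exp(\mathrm i\sqrt{2b}\,g\cdot u_I)$. Thus $\mathcal P_b$ preserves positivity and the trace. By concavity, $F_{G_s}(y)$ is nondecreasing in $s$.

\subsection{The Spectrum at a Single Scale}\label{single}

The \emph{log-spectrum} of $A\neq0$ is the random variable $Y_A$ that takes the value $-\log\lambda_i(A)$ with probability $\lambda_i(A)/\Tr A$. If $Z$ is an independent standard exponential variable and $\Tr B=1$, then direct summation gives
\begin{equation}\label{logspec}
F_A(y)=\Tr A\cdot\Prob(Y_A+Z>y),\qquad f_{A\otimes B}(y)=\E f_A(y-Y_B).
\end{equation}
The log-spectrum of a tensor product is the independent sum of the log-spectra of its factors. Write $Y(a):=Y_{T_a}\ge0$, so that $\E Y(a)=h(a)$.

\begin{lemma}\label{one}
\begin{enumerate}[(1)]
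\item For each $q\in(0,1)$ there is $m$ such that $\E e^{(1-q)Y(a)}=\Tr T_a^q\le1+C(a+a^m)^q$. Every moment of $Y(a)$ of positive integer order is continuous in $a$. It is $O(a^q)$ as $a\to0$ and is bounded by a power of $\log a$ as $a\to\infty$.
\item The function $h$ is nondecreasing and concave. It is unbounded if $\xi$ has no atoms.
\item The function $\chi(a,\zeta):=(1-|\E e^{\mathrm i\zeta Y(a)}|)/\zeta^2$, with $\chi(a,0):=\frac12\operatorname{Var}Y(a)$, is continuous. For no $\zeta$ does it vanish on an interval of values of $a$.
\end{enumerate}
\end{lemma}

\begin{proof}
(1) Expanding $e^{2axx'}$ writes $T_a$ as a sum of positive rank-one operators with traces
\[
p_i=\E\bigl[e^{-2a\xi^2}(2a\xi^2)^i/i!\bigr],\qquad i\ge0.
\]
These form a mixed Poisson law whose $m$-th moment is $O(a+a^m)$. Hence $p_i\lesssim i^{-m}(a+a^m)$ for $i\ge1$. The identity
\begin{equation}\label{qtrace}
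\Tr A^q=q(1-q)\int_{\mathbb R}F_A(y)e^{(1-q)y}\dd y
\end{equation}
shows that $A\mapsto\Tr A^q$ is concave and subadditive. Thus $\Tr T_a^q\le\sum_ip_i^q$, and any $m>1/q$ gives the first bound. The moment bounds follow from it. The eigenvalues are continuous in $a$ and are $O(i^{-2})$ locally uniformly, by the case $q=1/2$. This gives the continuity statements in (1) and (3).

(2) This is the usual argument for the concavity of entropy along a quantum diffusion; compare \cite{konig}. Let $\mathsf D(A\|B)=\Tr A(\log A-\log B)$. The one-dimensional version of \eqref{channel} gives
\[
h(a+b)-h(a)=\E_g\,\mathsf D(U_gT_aU_g^*\,\|\,T_{a+b})\ge0 .
\]
Relative entropy does not increase under a completely positive trace-preserving map \cite{lindblad}. Apply this to $\mathcal P_c$, which commutes with conjugation by $U_g$. We find that the increment is nonincreasing in $a$, so the continuous function $h$ is concave. Finally, by Jensen's inequality,
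\[
h(a)\ge-\log\Tr T_a^2=-\log\E e^{-2a(\xi_1-\xi_2)^2},
\]
and the right side is unbounded if $\xi$ has no atoms.

(3) Suppose that $\chi(\cdot,\zeta)=0$ on an interval. There each ratio $\lambda_i(T_a)/\lambda_1(T_a)$ lies in a fixed countable set, namely $\{0\}\cup e^{(2\pi/\zeta)\mathbb Z}$, or $\{0,1\}$ if $\zeta=0$. By continuity the ratios are constant. Since the trace is one, the eigenvalues are constant as well. This is impossible, because $\Tr T_a^2$ is strictly decreasing.
\end{proof}

The formula $H_\tau(\theta)=\theta^{1/\beta}\int_0^{\tau\theta^{-1/\beta}}h(\mu v^{-\beta})\dd v$ shows that $H_\tau$ is continuously differentiable. It is concave, nondecreasing and unbounded, with $H_\tau(0+)=0$. Hence $H_\tau'>0$, and \eqref{constant} is well defined.

The log-spectrum of $G_s$ is the independent sum $Y_s=\sum_{j\in I}Y(s\mu_j)$. For infinite $I$, this follows from the convergence of the finite products in trace norm. Let $S(s)$ and $W(s)$ be the mean and variance of $Y_s$. Suppose that $s\sim\theta t^\beta$. If $\psi$ is continuous and obeys the growth bounds of Lemma~\ref{one}(1) with some $q>1/\beta$, dominated convergence gives
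\begin{equation}\label{riemann}
\frac1t\sum_{j\in I}\psi(s\mu_j)\longrightarrow\int_0^\tau\psi(\theta\mu v^{-\beta})\dd v .
\end{equation}
Consequently, for some $c(\theta)>0$ and every integer $m\ge1$,
\begin{equation}\label{moments}
S(s)\sim tH_\tau(\theta),\quad S'(s)\sim t^{1-\beta}H_\tau'(\theta),\quad W(s)\sim c(\theta)t,\quad\sum_{j\in I}\E Y(s\mu_j)^m=O(t).
\end{equation}
Here $S'$ is either one-sided derivative. The second relation holds because the derivatives of concave functions converge locally uniformly when the limit is continuously differentiable. Positivity of $c(\theta)$ follows from Lemma~\ref{one}(3).

Fix $s_t$ such that $S(s_t)$ is central. Then $s_t\sim\theta_\tau t^\beta$. Define
\[
\eta:=t^{-(1-\varepsilon)/2},\quad s_\pm:=(1\pm\eta)s_t,\quad\Omega^-:=[0,s_-),\quad\Omega^0:=[s_-,s_+],\quad\Omega^+:=(s_+,\infty).
\]
By \eqref{moments} and Assumption~\ref{smoothness},
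\begin{equation}\label{window}
\pm(S(s_\pm)-t)\asymp t^{(1+\varepsilon)/2},\qquad\Pi(\Omega^0)\asymp\eta tD_t,\qquad\frac{\Pi'(s)}{S'(s)}\sim D_t\ \text{ uniformly on }\Omega^0 .
\end{equation}

\subsection{Estimation of the Mean Density}

The next two lemmas use only that $\Pi$ has total mass $O(t)$ and that $\Pi([s,\infty))\lesssim s^{-\nu}$. In them, $\Pi$ may depend on $t$.

\begin{lemma}[Decoupling of scales]\label{decouple}
For every interval $\Omega$, we have $F_{L_\Omega[w]}\approx\int_\Omega F_{G_s[w]}\dd\Pi(s)$.
\end{lemma}

\begin{proof}
All moments of $\|u\|$ are finite, so \eqref{feature} and H\"older's inequality give
\[
\|w\phi(\sqrt s\,u_I)-w\phi(\sqrt{s'}\,u_I)\|_{L^2}^2\le2|s-s'|\,\E[w^2\|u\|^2]\lesssim|s-s'| .
\]
Thus $s\mapsto G_s[w]$ is $\frac12$-H\"older continuous in trace norm. Choose constants $C_1,C_2,C_3$, each sufficiently large in terms of the previous ones. Discard the scales $s>t^{C_1}$. Divide the rest of $\Omega$ into cells of length at most $t^{-C_2}$, and replace $s$ by a fixed point $s_i$ in the $i$-th cell. Discard the cells whose mass $c_i$ is below $t^{-C_3}$. Each step changes both sides by $O(t^{-K})$. It remains to compare $F_{\sum_ic_iG_{s_i}[w]}$ with $\sum_ic_iF_{G_{s_i}[w]}$. The number of terms is polynomial in $t$, and $|\log c_i|\lesssim\log t$. The claim follows from Lemma~\ref{count}(1) and (2).
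\end{proof}

\begin{lemma}\label{outer}
For central $y$, both $F_{L_{\Omega^-}[w]}(y)$ and $\Tr L_{\Omega^+}[w]-F_{L_{\Omega^+}[w]}(y)$ are $O(t^{-K})$. In particular, $L_{\Omega^-}[w]$ and $L_{\Omega^+}[w]$ are negligible.
\end{lemma}

\begin{proof}
Rosenthal's inequality and \eqref{moments} give $\E|Y_s-S(s)|^{2m}=O(t^m)$ for $s=s_\pm$ and every $m$. By \eqref{logspec}, \eqref{window} and monotonicity in $s$,
\[
\sup_{s\le s_-}F_{G_s}(y)=O(t^{-\infty}),\qquad\sup_{s\ge s_+}\bigl(1-F_{G_s}(y)\bigr)=O(t^{-\infty}).
\]
Replacing $w$ by $w\mathbf 1_{\{|w|\le t^m\}}$ changes $G_s[w]$ by $O(t^{-m(p-2)/2})$ in trace norm. After this change, its eigenvalues are at most those of $t^{2m}G_s$. Both $F_A(y)$ and $\Tr A-F_A(y)$ are increasing functions of the eigenvalues, and $y+2m\log t$ is central. Since $m$ is arbitrary, the two displayed bounds hold for $G_s[w]$, with $\|w\|_{L^2}^2$ in place of $1$. Now apply Lemma~\ref{decouple} and \eqref{fF}.
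\end{proof}

A weight is \emph{cylindrical} if it is bounded, independent of $t$, and a function of finitely many coordinates.

\begin{lemma}\label{mean}
If $w$ is cylindrical, then $L_{\Omega^0}[w]$ has mean density $\|w\|_{L^2}^2$.
\end{lemma}

\begin{proof}
Let $w\ne0$ depend on $u_1,\dots,u_m$, and let $s\in\Omega^0$. The operators $G_s[w]$ and $G_s$ differ only in the tensor factor that acts on these coordinates. In both cases this factor $Q$ has constant trace and satisfies $\Tr Q^{1/2}\le t^C$, by Lemmas~\ref{count}(3) and~\ref{one}(1). Markov's inequality gives $|Y_Q|+Z\le C'\log t$ with probability $1-O(t^{-K})$. Hence Lemma~\ref{decouple} and \eqref{logspec} yield
\[
F_{L_{\Omega^0}[w]}\approx\|w\|_{L^2}^2\int_{\Omega^0}\Prob(Y_s>\cdot\,)\dd\Pi(s).
\]
By the Berry--Esseen theorem for independent summands \cite{petrov} and \eqref{moments}, the distribution function of $Y_s$ is within $O(t^{-1/2})$ of that of $\mathcal N(S(s),W(s))$. After integration, this error is $O(t^{-1/2}\Pi(\Omega^0))=O(t^{\varepsilon/2}D_t)=o(t^\varepsilon D_t)$. The density of the resulting Gaussian mixture at a central point $y$ is
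\[
\int_{\Omega^0}\frac1{\sqrt{2\pi W(s)}}\exp\Bigl(-\frac{(y-S(s))^2}{2W(s)}\Bigr)\frac{\Pi'(s)}{S'(s)}\dd S(s).
\]
Since $W(s)\sim c(\theta_\tau)t$ uniformly on $\Omega^0$, \eqref{window} shows that this is $(1+o(1))D_t$. Integrating over $[y,y']$ proves the lemma.
\end{proof}

\subsection{From the Mean Density to the Density}

Let $\tau_0=\min\{1,\tau/3\}$ and $M=\lfloor t^{8\varepsilon}\rfloor$. Let $J$ consist of $M$ evenly spaced members of $I\cap[\tau_0t,2\tau_0t]$, and put $I'=I\setminus J$. Then $I'$ is again an index set of the admissible form. Removing $J$ changes $S(s_t)$ by $O(M)=o(\sqrt t)$, so the same $s_t$ can be used for $I'$. Define
\[
B_J:=[\phi(\sqrt{s_t}\,u_J)]=\bigotimes_{j\in J}T_{s_t\mu_j}.
\]

\begin{lemma}[Smoothing]\label{smooth}
If $\Tr A=O(1)$ and $A$ has mean density $c$, then $A\otimes B_J$ has density $c$.
\end{lemma}

\begin{proof}
Let $Y=Y_{B_J}$. Fix a Schwartz probability density $\psi$ whose Fourier transform is supported in some interval $[-\zeta_0,\zeta_0]$, and put $\psi_J(v)=\E\psi(v-Y)$. The points $j/t$, $j\in J$, become equidistributed in $[\tau_0,2\tau_0]$. By Lemma~\ref{one}(3), the average $M^{-1}\sum_{j\in J}\chi(s_t\mu_j,\zeta)$ therefore converges, uniformly on $|\zeta|\le\zeta_0$, to a positive continuous function. Hence $|\E e^{\mathrm i\zeta Y}|\le e^{-c'M\zeta^2}$ on this range, and Fourier inversion gives
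\[
\|\psi_J'\|_\infty\lesssim\int|\zeta|e^{-c'M\zeta^2}\dd\zeta\lesssim M^{-1}.
\]
We have $\E Y=O(M)$ and, by Rosenthal's inequality, $\E|Y-\E Y|^{2m}=O(M^m)$. Thus both the supremum and the integral of $\psi_J$ are $O(t^{-\infty})$ outside an interval centered at $\E Y$ of length $\asymp t^{6\varepsilon}$. Divide that interval into pieces of length $t^\varepsilon$. On each piece, $\psi_J$ oscillates by $O(t^\varepsilon/M)$, and for central $y$ the function $f_A(y-\cdot)$ has integral $(c+o(1))D_tt^\varepsilon$. Write $f=f_{A\otimes B_J}$. Since $\int f_A=\Tr A=O(1)$, we obtain from \eqref{logspec} that
\[
(f*\psi)(y)=(f_A*\psi_J)(y)=(c+o(1))D_t+O(D_tt^{7\varepsilon}/M)=(c+o(1))D_t .
\]

We remove $\psi$ as in the proof of the Wiener--Ikehara theorem \cite{korevaar}. Given $\delta\in(0,1)$, rescale $\psi$ so that it has mass at least $1-\delta$ on $[-\delta,\delta]$. Since $e^yf(y)$ is nondecreasing,
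\[
(f*\psi)(y+\delta)\ge(1-\delta)e^{-2\delta}f(y).
\]
As $\delta$ is arbitrary, $f(y)\le(c+o(1))D_t$ for all central $y$. Conversely,
\[
(f*\psi)(y-\delta)\le e^{2\delta}f(y)+\delta\sup_{|v-y|\le\sqrt t}f(v)+O(t^{-\infty}).
\]
Together with the upper bound, this gives $f(y)\ge(c-o(1))D_t$.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{main} for a cylindrical weight $w_t=w$]
By Lemma~\ref{outer}, it suffices to treat $L_{\Omega^0}[w]=[\Phi]$, where
\[
\Phi(u)=\bigl(w(u)\,\phi(\sqrt s\,u_{I'})\otimes\phi(\sqrt s\,u_J)\bigr)_{s\in\Omega^0}
\]
is viewed as a square-integrable function of $s$ under $\Pi$. Let $\Psi$ be obtained by replacing the last factor with $\phi(\sqrt{s_t}\,u_J)$. By \eqref{feature} and \eqref{window},
\[
\|\Phi-\Psi\|_{L^2}^2\lesssim\Pi(\Omega^0)\,\eta^2s_t\,\E\|u_J\|^2\lesssim\eta^3MtD_t\le t^{(19\varepsilon-1)/2}D_t=o(D_t).
\]
For large $t$, the weight does not depend on $u_J$. Hence $[\Psi]=A\otimes B_J$, where $A$ is the operator $L_{\Omega^0}[w]$ for the index set $I'$. Lemmas~\ref{mean} and~\ref{smooth} finish the proof.
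\end{proof}

\subsection{Estimation for General Weights}\label{weights}

As in the approach of Birman and Solomyak \cite{bs}, the passage to general weights requires an upper bound of the correct order.

\begin{lemma}\label{uniform}
There is a constant $C$, independent of the weight and of its $L^p$ bound, such that $f_{L[w]}(y)\le C\|w\|_{L^2}^2D_t+o(D_t)$ for all central $y$.
\end{lemma}

\begin{proof}
The scales in $\Omega^-$ make a negligible contribution. So does the set $\{|w|>t^m\}$ when $m$ is large. It therefore suffices to assume $|w|\le t^m$ and to consider
\[
A=\int_{s_-}^\infty G_s[w]\,s^{-1-\nu}\dd s,\qquad\Tr A\lesssim tD_t\|w\|_{L^2}^2 .
\]
Apply \eqref{riemann} to $\psi(a)=-\log\E e^{-a(\xi_1-\xi_2)^2}\le h(a/2)$. The limit there tends to infinity with $\theta$, because either $\tau=\infty$ or $\xi$ has no atoms. Hence we can fix $\theta$ such that $\E G_{\theta t^\beta}(u,u')\le e^{-3t}$ for large $t$, where $u,u'$ are independent. With $b=\theta t^{\beta-1}$, Markov's inequality gives
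\begin{equation}\label{smallball}
\Prob(b\|u_I-u_I'\|^2\le1)\le e^{-2t}.
\end{equation}
A shift of the integration variable shows that
\[
\mathcal P_bA\preceq(1+b/s_-)^{1+\nu}A\preceq(1+C/t)A .
\]

Put $\lambda=e^{-y}$ and $Q=\min\{A,\lambda\}$. Let $\varphi(a)=a-a^2/(2\lambda)$ for $a\le\lambda$ and $\varphi(a)=\lambda/2$ otherwise. This function is nondecreasing and $1$-Lipschitz, and $\varphi(a)\ge a-a^2/(2\lambda)$ for all $a\ge0$. Since $\mathcal P_bQ\preceq(1+C/t)A$ and $\Tr\mathcal P_bQ=\Tr Q$,
\[
\Tr Q-\frac{\Tr(\mathcal P_bQ)^2}{2\lambda}\le\Tr\varphi(\mathcal P_bQ)\le\Tr\varphi(A)+\frac Ct\Tr A
=\Tr Q-\frac{\Tr Q^2}{2\lambda}+\frac Ct\Tr A .
\]
In terms of the kernel of $Q$, this says that
\[
\E\bigl[Q(u,u')^2(1-G_b(u,u')^2)\bigr]\lesssim\lambda D_t\|w\|_{L^2}^2 .
\]
If $A=[\Phi]$, then $0\preceq Q\preceq A$ implies $Q(u,u')=\langle\Phi(u),P\Phi(u')\rangle$ for a contraction $P$. Thus $|Q(u,u')|\lesssim t^{2m}$. Outside the event in \eqref{smallball}, we have $1-G_b^2\ge1-e^{-2}$. Therefore
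\[
f_A(y)\le\lambda^{-1}\Tr Q^2\lesssim D_t\|w\|_{L^2}^2+t^{4m}e^{y-2t},
\]
and the last term is $o(D_t)$.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{main}]
Let $w'$ be cylindrical and let $y$ be central. Apply Lemma~\ref{count}(4) to the decompositions $w_t=w'+(w_t-w')$ and $w'=w_t+(w'-w_t)$. The cylindrical case and Lemma~\ref{uniform} give
\begin{align*}
\limsup f_{L[w_t]}(y)/D_t&\le(1-\delta)^{-2}\|w'\|_{L^2}^2+C\delta^{-2}\|w-w'\|_{L^2}^2,\\
\liminf f_{L[w_t]}(y)/D_t&\ge(1-\delta)^{2}\bigl(\|w'\|_{L^2}^2-C\delta^{-2}\|w-w'\|_{L^2}^2\bigr).
\end{align*}
Cylindrical weights are dense in $L^2(\rho_0)$. Let $w'\to w$, and then $\delta\to0$.
\end{proof}

\subsection{Proof of Theorem~\ref{radial}}

Here $I=\mathbb N$ and $0<q<1$. Write $\overline\Pi(s)=\Pi([s,\infty))$. As in \cite[Appendix D]{syz},
\[
Z_q(s):=\Tr G_s^q=\prod_{j\ge1}\frac{(1-B(s\mu_j))^q}{1-B(s\mu_j)^q}.
\]
For $s>0$, this is infinite if $q\le1/\beta$. If $q>1/\beta$, then \eqref{riemann} gives $\log Z_q(s)\sim\Lambda(q)s^{1/\beta}$. For small $\delta>0$, the measure $e^{2\delta\|u\|^2}\rho_0$ is a multiple of the Gaussian measure with variances $\mu_j/(1-4\delta\mu_j)\sim\mu j^{-\beta}$. Hence also
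\begin{equation}\label{tilt}
\log\Tr\bigl(G_s[e^{\delta\|\cdot\|^2}]^q\bigr)\sim\Lambda(q)s^{1/\beta}.
\end{equation}

\paragraph{Lower bound.} By \eqref{qtrace}, the function $Z_q$ is nondecreasing, and concavity gives $\Tr L_\infty^q\ge\overline\Pi(s)^qZ_q(s)$ whenever $\overline\Pi(s)>0$. The trace is therefore infinite if $q\le1/\beta$ or $\Lambda(q)>\varkappa q$.

\paragraph{Upper bound.} Fix a small $\delta>0$. Let $s'=(l+1)\delta$ and $s=s'-\vartheta$ with $0\le\vartheta\le\delta$. Since $e^{2s\langle u,u'\rangle}\preceq e^{2s'\langle u,u'\rangle}$, the Cauchy--Schwarz inequality gives
\[
G_s\preceq G_{s'}[e^{\vartheta\|\cdot\|^2}]\preceq\sum_{i\ge0}2^{i+1}G_{s'}[w_i],\qquad
w_i(u):=\frac{(\delta\|u\|^2)^i}{i!}\le2^{-i}e^{2\delta\|u\|^2}.
\]
Integrate over $s\in[l\delta,(l+1)\delta)$, and use subadditivity and Lemma~\ref{count}(3). This yields
\[
\Tr L_\infty^q\lesssim\sum_{l\ge0}\overline\Pi(l\delta)^q\,\Tr\bigl(G_{(l+1)\delta}[e^{2\delta\|\cdot\|^2}]^q\bigr).
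\]
By \eqref{tilt}, the series converges if $q>1/\beta$ and $\Lambda(q)<\varkappa q$. Since $L_\infty$ is trace class, the two bounds prove the theorem. \qed

\subsection{Proof of Corollary~\ref{learning}}

Write $\lambda_i=\lambda_i(L_\infty)$, with orthonormal eigenfunctions $\psi_i$. By Theorem~\ref{weyl},
\begin{equation}\label{tail}
\sum_{i>m}\lambda_i\sim\frac{\Gamma_\infty}{\beta\nu(\log m)^{\beta\nu}} .
\end{equation}

(1) Take $m\sim\lambda^{-1}(\log(1/\lambda))^{-1/2-\beta\nu}$. The first $m$ terms of $\sum_i\lambda_i/(\lambda_i+\lambda)$ contribute at most $m$, which is of lower order. The remaining terms have $\lambda_i=o(\lambda)$, so \eqref{tail} applies.

(2) Given the inputs, the posterior mean lies in a fixed space of dimension at most $N$. Its error is thus at least $\sum_{i>N}\lambda_i$. Estimating the first $m$ coefficients of $\mathcal G$ by empirical averages gives an error of at most $\sum_{i>m}\lambda_i+O(m/N)$, and the posterior mean does no worse. Take $m\sim N(\log N)^{-1-\beta\nu}$.

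(3) We follow Pinsker's argument \cite{pinsker}, as presented in \cite[Chapter 3]{tsybakov}. The class $\mathcal O$ is the ellipsoid $\sum_ia_i^2\langle\mathcal G,\psi_i\rangle^2\le1$ with $a_i=\lambda_i^{-r}$. Define $a_*$ and $\mathcal R_N$ by
\[
\frac{\sigma^2}N\sum_ia_i(a_*-a_i)_+=1,\qquad\mathcal R_N:=\frac{\sigma^2}N\sum_i(1-a_i/a_*)_+ .
\]
Let $m=\#\{i:a_i<a_*\}$. The sequence $a_i$ is regularly varying with index $r$, so
\[
\frac{\sigma^2}N\,\frac{r\,m\,a_m^2}{(r+1)(2r+1)}\to1,\qquad\mathcal R_N\sim\frac{\sigma^2}N\,\frac{rm}{r+1},\qquad\log m\sim\frac{\log N}{2r+1}.
\]
Hence $\mathcal R_N$ is asymptotic to the stated expression.

For the upper bound, spend $\lceil N/\log N\rceil$ observations on a projection estimator $\widetilde{\mathcal G}$ whose number of terms grows sufficiently slowly. Since $r>1/2$, it converges to $\mathcal G$ in mean square in the reproducing kernel norm, uniformly over $\mathcal O$. It therefore converges in the supremum norm as well. Estimate $\langle\mathcal G,\psi_i\rangle$ by $\langle\widetilde{\mathcal G},\psi_i\rangle$ plus the average of $(v-\widetilde{\mathcal G}(u))\psi_i(u)$ over the remaining observations. These estimates are unbiased, with variances at most $(1+o(1))\sigma^2/N$ uniformly in $i$. After multiplication by $(1-a_i/a_*)_+$, the total risk is at most
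\[
a_*^{-2}+(1+o(1))\frac{\sigma^2}N\sum_i(1-a_i/a_*)_+^2=(1+o(1))\mathcal R_N .
\]

For the lower bound, give the first $m$ coefficients a centered Gaussian prior with diagonal covariance $V$, where $V_{ii}=(1-\delta)(\sigma^2/N)(a_*/a_i-1)$. Let $X$ be the design matrix of $\psi_1,\dots,\psi_m$. By Jensen's inequality, the Bayes risk satisfies
\[
\E\Tr(V^{-1}+\sigma^{-2}X^\top X)^{-1}\ge\Tr(V^{-1}+\sigma^{-2}N)^{-1}\ge(1-\delta)\mathcal R_N .
\]
We have $\sum_ia_i^2V_{ii}=1-\delta$ and $\max_ia_i^2V_{ii}=O(1/m)$, so the prior mass outside $\mathcal O$ is at most $e^{-c_\delta m}$. Estimators may be projected onto $\mathcal O$, and the prior has a bounded fourth moment. The exceptional event thus contributes $o(\mathcal R_N)$. Let $\delta\to0$. \qed

\appendix

\section{Proofs for Section~\ref{secntk}}\label{appntk}

\subsection{Proof of Theorem~\ref{relu}}

We use the conventions of Section~\ref{proofs} with $\mathrm d\Pi=s^{-3/2}\mathbf 1_{\{s\ge1\}}\dd s$. Thus $D_t$ is now formed with $\nu=1/2$ and $C_k=1$. Put
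\[
\tilde u=(\gamma,u_I),\qquad R=\|\tilde u\|\ge\gamma,\qquad z=\tilde u/R,\qquad\bar R=\E\sqrt{\gamma^2+\|u\|^2}.
\]
All moments of $R$ are bounded uniformly in $I$. We first study the feature map
\[
\Phi(u)=\bigl(R\,\phi(\sqrt s\,z)\bigr)_{s\ge1},
\]
viewed as a square-integrable function of $s$ under $\Pi$. Split it as $\Phi^-+\Phi^0+\Phi^+$, according to whether $s/R^2$ lies in $\Omega^-$, $\Omega^0$ or $\Omega^+$.

\begin{lemma}\label{shell}
The operators $[\Phi^-]$ and $[\Phi^+]$ are negligible, and $[\Phi^0]$ has mean density $\bar R$.
\end{lemma}

\begin{proof}
Discard the set $\{R>t\}$, and divide the rest into shells $U_i$ on which $R_i\le R<R_i+t^{-C}$, with $\gamma\le R_i\le t$. On $U_i$, replace $R$ by $R_i$ in the prefactor, in $z=\tilde u/R$, and in the condition on $s/R^2$. By \eqref{feature} and the estimate $\int\min\{1,s\delta^2\}\dd\Pi(s)\lesssim\delta$, each of the three feature maps changes by $O(t^{-K})$ in $L^2$ when $C$ is large. After the substitution $s\mapsto R_i^2s$, the part belonging to $\Omega\in\{\Omega^-,\Omega^0,\Omega^+\}$ has, on $U_i\times U_i$, the kernel
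\[
R_i\int_{\Omega\cap[R_i^{-2},\infty)}G_s(u,u')\,s^{-3/2}\dd s .
\]
Let $w_t=\sum_iR_i^{1/2}\mathbf 1_{U_i}$. These weights are bounded in every $L^p$ and converge in $L^2$ to $(\gamma^2+\|u\|^2)^{1/4}$. There are polynomially many shells. Applying Lemma~\ref{count}(2) once to separate them and once to reassemble them, we get
\[
F_{[\Phi^0]}\approx F_{L_{\Omega^0}[w_t]},\qquad F_{[\Phi^+]}\approx F_{L_{\Omega^+}[w_t]} .
\]
By Proposition~\ref{main} and Lemma~\ref{outer}, $L_{\Omega^0}[w_t]$ has density $\bar R$. This proves the assertion on $[\Phi^0]$. The traces in the second relation differ by $O(t^{-K})$, so $[\Phi^+]$ is negligible by Lemma~\ref{outer} and \eqref{fF}. For $\Omega^-$, enlarge each domain of integration to $[t^{-2},s_-)$ before reassembling. The resulting measure has mass $O(t)$. Lemma~\ref{outer} then gives $F_{[\Phi^-]}(y)=O(t^{-K})$ for central $y$.
\end{proof}

\begin{lemma}\label{sphere}
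The operator $[\Phi]$ has density $\bar R$.
\end{lemma}

\begin{proof}
Let $R_{I'}$ and $\Phi_{I'}^0$ be formed with the index set $I'=I\setminus J$, and put $\Psi=\Phi_{I'}^0\otimes\phi(\sqrt{s_t}\,u_J)$. By Lemmas~\ref{shell} and~\ref{smooth}, $[\Psi]$ has density $\bar R$. It remains to show that $\|\Phi^0-\Psi\|_{L^2}^2=o(D_t)$.

Let $X=\|u_J\|^2$. Then $0\le R-R_{I'}\lesssim X$, and every $L^m$ norm of $X$ is $O(M/s_t)$. The symmetric difference of $R^2\Omega^0$ and $R_{I'}^2\Omega^0$ has $\Pi$-measure $O(s_t^{-1/2}X)$. Their intersection has $\Pi$-measure $O(\eta s_t^{-1/2})$. On the intersection, the squared distance between the two arguments of $\phi$ is
\[
s(1-R_{I'}/R)^2+(\sqrt s/R-\sqrt{s_t})^2X\lesssim s_tX^2+\eta^2s_tX .
\]
Since $s_t^{-1/2}\asymp tD_t$, \eqref{feature} and H\"older's inequality give
\[
\|\Phi^0-\Psi\|_{L^2}^2\lesssim tD_t\bigl(M^2/s_t+\eta^3M\bigr)\lesssim\bigl(t^{1+16\varepsilon-\beta}+t^{(19\varepsilon-1)/2}\bigr)D_t=o(D_t).\qedhere
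\]
\end{proof}

To compare $[\Phi]$ with the NTK, write $\Theta_\ell(y)=\sum_ma_my^m$. Chen and Xu \cite[Section 3.2]{chenxu}, with their bias parameter equal to zero, prove that
\[
m^{3/2}a_m=\frac{\ell(\ell+1)}{2\sqrt2\,\pi^{3/2}}+(-1)^mc_\ell+o(1)
\]
for a constant $c_\ell$. Let $R',z'$ denote the values of $R,z$ at $u'$, and let $A_\pm$ be the operators with kernels
\[
RR'\int e^{-s\|z\mp z'\|^2}\dd\Pi(s)=RR'\sum_{m\ge0}b_m(\pm\langle z,z'\rangle)^m,\qquad
b_m=\int\frac{e^{-2s}(2s)^m}{m!}\dd\Pi(s)\sim\sqrt2\,m^{-3/2}.
\]
Then $A_+=[\Phi]$, and $a_m=(c+(-1)^mc'+o(1))b_m$ with $c=\ell(\ell+1)/(4\pi^{3/2})$ and a constant $c'$.

Let $A_{\mathrm{low}}$ be the part of $A_+$ with $s\le\sqrt t$. For large $t$ we have $A_{\mathrm{low}}\preceq[\Phi^-]$, so it is negligible. For every $\delta>0$, comparison of coefficients gives
\begin{equation}\label{sandwich}
\pm(L_d-cA_+-c'A_-)\preceq\delta A_++C_\delta A_{\mathrm{low}} .
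\end{equation}
In the same way, the part of $A_-$ with $s\le\sqrt t$ lies between $-A_{\mathrm{low}}$ and $A_{\mathrm{low}}$.

For the remaining part of $A_-$, we use that the first coordinate $z_0=\gamma/R$ is positive. Let $g_s$ be the square root of the density of $\mathcal N(0,1/(8s))$. Then
\[
e^{-s(z_0+z_0')^2}=\int_{\mathbb R}g_s(v-z_0)\,g_s(v+z_0')\dd v .
\]
On $\{v<0\}$ the first factor has $L^2$ norm at most $e^{-2sz_0^2}$. On $\{v>0\}$ the second factor obeys the same bound with $z_0'$. The other coordinates contribute an inner product of unit vectors. Hence the operator with kernel $RR'e^{-s\|z+z'\|^2}$ has trace norm at most
\[
2\|R\|_{L^2}\,\bigl\|Re^{-2s\gamma^2/R^2}\bigr\|_{L^2}=O(s^{-m})\qquad\text{for every }m .
\]
The part of $A_-$ with $s>\sqrt t$ thus has trace norm $O(t^{-\infty})$. Together with \eqref{sandwich}, this produces a negligible positive operator $Q$ such that
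\[
(c-\delta)A_+\preceq L_d+Q,\qquad L_d\preceq(c+\delta)A_++Q .
\]
By Lemmas~\ref{count}(4) and~\ref{sphere}, $L_d$ has density $c\bar R$. As in the proof of Theorem~\ref{weyl}, it follows that $\lambda_n(L_{d_n})\sim c\bar RD_{\log n}/n$. Finally, $c=\frac{\ell(\ell+1)}{2\pi}\cdot\frac1{2\sqrt\pi}$. \qed

\subsection{Proof of Theorem~\ref{tanh}}

Let $I=\mathbb N$ and $\varrho(\omega)=\omega/\sinh(\pi\omega/2)$. This function is decreasing, and
\[
\tanh v=\int_0^\infty\varrho(\omega)\frac{\sin\omega v}\omega\dd\omega,\qquad\tanh'v=\int_0^\infty\varrho(\omega)\cos\omega v\dd\omega .
\]
Denote the two expectations in \eqref{tanhntk} by $k_0$ and $k_1$. Put $w_m(u)=\int_0^\infty\varrho(\omega)\omega^me^{-\omega^2\|u\|^2/2}\dd\omega$. Gaussian integration gives
\begin{equation}\label{hermite}
k_0=\sum_{m\text{ even}}w_m(u)w_m(u')\frac{\langle u,u'\rangle^{m+1}}{(m+1)!},\qquad
k_1=\sum_{m\text{ even}}w_m(u)w_m(u')\frac{\langle u,u'\rangle^m}{m!}.
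\end{equation}
We show that $q_*=q(\varkappa)$ with $\varkappa=\lim_{s\to\infty}\pi\sqrt{2s}\,s^{-1/\beta}$.

\paragraph{Upper bound.}
Let $\delta>0$ be small. By \eqref{hermite},
\[
k\preceq(\gamma^2+2\langle u,u'\rangle)k_1\preceq C_\delta e^{2\delta\langle u,u'\rangle}k_1 .
\]
The Cauchy--Schwarz inequality in $\omega$ gives $k_1\preceq C_\delta\int_0^\infty e^{-(\pi-\delta)\omega}G_{\omega^2/2}\dd\omega$. Therefore
\[
L_\infty\preceq C_\delta'\int_0^\infty e^{-(\pi-\delta)\omega}\,G_{\delta+\omega^2/2}[e^{\delta\|\cdot\|^2}]\dd\omega .
\]
Up to a constant, the right side is the operator of a radial kernel under a Gaussian measure with the same $\mu$ and $\beta$. Apply Theorem~\ref{radial} and let $\delta\to0$ to obtain $q_*\le q(\varkappa)$.

\paragraph{Lower bound.}
Let $\omega\ge1$ and $s=\omega^2/2$. Write $G_s=\sum_{m\ge0}G_{s,m}$, where
\[
G_{s,m}(u,u')=e^{-s\|u\|^2-s\|u'\|^2}(2s\langle u,u'\rangle)^m/m! .
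\]
Restricting the integral that defines $w_m$ to $[\omega m/(m+1),\omega]$ gives
\[
w_m(u)\ge\frac{\varrho(\omega)\,\omega^{m+1}e^{-s\|u\|^2}}{e(m+1)} .
\]
We use $k\succeq\gamma^2k_1$ for even degrees and $k\succeq\langle u,u'\rangle k_1$ for odd degrees. By Lemma~\ref{count}(3),
\begin{equation}\label{degree}
\lambda_i(L_\infty)\gtrsim e^{-\pi\sqrt{2s}}(m+1)^{-2}\lambda_i(G_{s,m})\qquad\text{for all }i,m .
\end{equation}
For fixed $s$, the eigenvalues of $G_{s,1}$ are proportional to $\mu_j/(1+4s\mu_j)$. Hence $q_*\ge1/\beta$.

Now let $1/\beta<q<1$. Since $G_{s,m}\preceq(s/(s+\delta))^mG_{s+\delta}[e^{\delta\|\cdot\|^2}]$, it follows from \eqref{tilt} that $\sum_{m>s^2}\Tr G_{s,m}^q\to0$ as $s\to\infty$. By subadditivity, some $m\le s^2$ satisfies $\Tr G_{s,m}^q\gtrsim s^{-2}Z_q(s)$. Then \eqref{degree} gives
\[
\Tr L_\infty^q\gtrsim s^{-6}\exp\bigl(-q\pi\sqrt{2s}+(\Lambda(q)+o(1))s^{1/\beta}\bigr).
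\]
The right side is unbounded if $\Lambda(q)>\varkappa q$. Thus $q_*=q(\varkappa)$.

\paragraph{The critical case.}
We have $\varkappa=0$ for $\beta<2$ and $\varkappa=\infty$ for $\beta>2$, which settles these cases. For $\beta=2$, we have $\varkappa=\pi\sqrt2$. In the definition of $\Lambda$, substitute $B=e^{-x}$, so that $v=2\sqrt{2\mu}\sinh(x/2)$. Integration by parts gives
\[
\Lambda(q)=2q\sqrt{2\mu}\int_0^\infty\sinh\frac x2\,\Bigl(\frac1{e^{qx}-1}-\frac1{e^x-1}\Bigr)\dd x=-\pi\sqrt{2\mu}\,\cot\frac\pi{2q},
\]
where we used
\[
\int_0^\infty\frac{\sinh(x/2)}{e^{qx}-1}\dd x=\sum_{m\ge1}\frac{1/2}{m^2q^2-1/4}=1-\frac\pi{2q}\cot\frac\pi{2q}.
\]
With $\alpha=1/q$, the equation $\Lambda(q)=\pi\sqrt2\,q$ becomes $\tan(\pi\alpha/2)=-\sqrt\mu\,\alpha$. \qed

\begin{thebibliography}{99}
\bibitem{bach} F. Bach. Information theory with kernel methods. \emph{IEEE Trans. Inform. Theory}, 69, 2023.
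\bibitem{batlle} P. Batlle, M. Darcy, B. Hosseini, and H. Owhadi. Kernel methods are competitive for operator learning. \emph{J. Comput. Phys.}, 496, 2024.
\bibitem{bhattacharya} K. Bhattacharya, B. Hosseini, N. B. Kovachki, and A. M. Stuart. Model reduction and neural networks for parametric PDEs. \emph{SMAI J. Comput. Math.}, 7, 2021.
\bibitem{bietti} A. Bietti and F. Bach. Deep equals shallow for ReLU networks in kernel regimes. In \emph{ICLR}, 2021.
\bibitem{bs} M. Sh. Birman and M. Z. Solomyak. Asymptotic behavior of the spectrum of weakly polar integral operators. \emph{Math. USSR-Izv.}, 4, 1970.
\bibitem{cdv} A. Caponnetto and E. De Vito. Optimal rates for the regularized least-squares algorithm. \emph{Found. Comput. Math.}, 7, 2007.
\bibitem{chenxu} L. Chen and S. Xu. Deep neural tangent kernel and Laplace kernel have the same RKHS. In \emph{ICLR}, 2021. arXiv:2009.10683.
\bibitem{konig} R. K\"onig and G. Smith. The entropy power inequality for quantum systems. \emph{IEEE Trans. Inform. Theory}, 60, 2014.
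\bibitem{korevaar} J. Korevaar. \emph{Tauberian Theory: A Century of Developments}. Springer, 2004.
\bibitem{li} Y. Li, Z. Yu, G. Chen, and Q. Lin. On the eigenvalue decay rates of a class of neural-network related kernel functions defined on general domains. \emph{J. Mach. Learn. Res.}, 25, 2024.
\bibitem{lifshits} M. A. Lifshits and E. V. Tulyakova. Curse of dimensionality in approximation of random fields. \emph{Probab. Math. Statist.}, 26, 2006.
\bibitem{lindblad} G. Lindblad. Completely positive maps and entropy inequalities. \emph{Comm. Math. Phys.}, 40, 1975.
\bibitem{nguyen} M. Nguyen and N. M\"ucke. Optimal convergence rates for neural operators. arXiv:2412.17518, 2024.
\bibitem{petrov} V. V. Petrov. \emph{Limit Theorems of Probability Theory}. Oxford University Press, 1995.
\bibitem{pinsker} M. S. Pinsker. Optimal filtering of square-integrable signals in Gaussian noise. \emph{Probl. Inf. Transm.}, 16, 1980.
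\bibitem{rw} C. E. Rasmussen and C. K. I. Williams. \emph{Gaussian Processes for Machine Learning}. MIT Press, 2006.
\bibitem{schumacher} B. Schumacher. Quantum coding. \emph{Phys. Rev. A}, 51, 1995.
\bibitem{syz} L. Shi, J.-Q. Yang, and D.-X. Zhou. Resolution-independent analysis of encoder--decoder operator learning via limiting kernels. arXiv:2609.13798, 2026.
\bibitem{tsybakov} A. B. Tsybakov. \emph{Introduction to Nonparametric Estimation}. Springer, 2009.
\bibitem{velikanov} M. Velikanov and D. Yarotsky. Universal scaling laws in the gradient descent training of neural networks. arXiv:2105.00507, 2021.
\bibitem{widom} H. Widom. Asymptotic behavior of the eigenvalues of certain integral equations. \emph{Trans. Amer. Math. Soc.}, 109, 1963.
\bibitem{wortsman} A. Wortsman and B. Loureiro. Kernel ridge regression under power-law data: spectrum and generalization. arXiv:2510.04780, 2025.
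\end{thebibliography}

\end{document}
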